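# The Largest Waiting Time for Event-Triggered Control of a Parabolic PDE With Unknown Interior and Boundary Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines, up to a factor $L^{o(1)}$ as $L\to\infty$, the largest waiting time between control updates under which a one-dimensional reaction-diffusion equation with unknown kinetics can be stabilized. The plant has one boundary flux actuator, an unknown $L$-Lipschitz reaction in the interior, and an unknown $\sqrt L$-Lipschitz reaction at the actuated end. First, for every $\alpha>3/2$ and all large $L$, a learning controller with waiting time $L^{-\alpha}$ is shown to exist. It reads finitely many point sensors, whose number may depend on $L$, and needs bounds on the initial state and the disturbance. It achieves ultimate boundedness, and exponential convergence when the disturbance bound is zero. Second, for large $L$, no deterministic causal controller with waiting time $L^{-3/2}\log^{10}L$ keeps all these plants bounded, even if it monitors the whole state continuously. The second result uses the unknown boundary reaction, but holds with a known linear interior reaction and a boundary slope smaller than any power of $1/L$. The largest waiting time is therefore $L^{-3/2+o(1)}$.

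**Index Terms**—Event-triggered control, parabolic partial differential equation systems, unknown nonlinearities, waiting time, limits of feedback.

## I. Introduction

Event-triggered control of partial differential equation (PDE) systems aims to update an actuator as rarely as stability allows. In the switching mechanism of Selivanov and Fridman [2], each update is followed by a waiting time $h$, after which a triggering condition is monitored. Sun, Zhang, Wu and Zhang [1] applied this mechanism to parabolic PDEs with an unknown nonlinearity and in-domain actuators. They fit a neural network to a Galerkin model and certify a chosen $h$ by matrix inequalities.

When such inequalities fail, one cannot tell whether a better network, trigger or Lyapunov functional would succeed. This raises the question studied here: *how long can the waiting time be when the nonlinearity has to be learned?*

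Related PDE results give sufficient conditions. They concern spatially distributed actuation [3], linear plants [4], or small nonlinearities and sampling periods [5]. Arbitrary Lipschitz constants are treated in continuous time in [6], with a sensor configuration adapted to the constant.

Limits valid for all feedback laws were developed for scalar systems by Guo and coauthors [7], [8]. For $\dot x=f(x)+u$ with unknown $f$ of linear growth rate $L$ and periodic sampling, Xue and Guo proved that stabilization is possible if $Lh<\log4$ and impossible if $Lh>7.53$ [7, Sec. 5]. The scale there is $1/L$.

For a PDE with one actuator, the scale turns out to be different. The main contributions are as follows.

- **Sufficiency.** For $\alpha>3/2$ and large $L$, one controller with waiting time $L^{-\alpha}$ stabilizes all plants with an $L$-Lipschitz interior reaction and a $\sqrt L$-Lipschitz boundary reaction (Theorem 1). It needs no nominal model, and it learns from finitely many point measurements per cycle.
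- **Necessity.** For large $L$ and waiting time $L^{-3/2}\log^{10}L$, every deterministic causal controller is defeated by some very small, time-invariant boundary reaction (Theorem 2). This covers all triggering rules and learning algorithms.
- **The exponent.** The largest waiting time is $L^{-3/2+o(1)}$ (Corollary 1). The controller of Theorem 1 is time-triggered, so triggering on events cannot improve this exponent.

The quantity $\frac23L^{3/2}$ is asymptotically the sum of the unstable eigenvalues of $\partial_x^2+L$ on $(0,\pi)$. This sum also governs data-rate and sector-bound theorems for linear plants [9], [10]. Here there is no quantizer, and the controller may learn the uncertainty.

Several ideas come from earlier work. Sufficiency needs a control estimate for rough potentials of size $L$. The classical Carleman estimate costs $\exp(CL^{2/3})$ [11], [12], which is too much here, and its inputs are not piecewise constant. We combine instead the Karlin–McGregor formula [14] with volume sampling [15]. Determinant comparison for heat equations with bounded potentials was recently used for observability by Zhu [13]. The staged construction follows the pattern of [16], and the fixed point argument that of [17]. Necessity combines a Blaschke product estimate, as in [18], [19], with the device of [7], [8] of defining the nonlinearity only at levels not yet visited.

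Section II collects lemmas and Section III formulates the problem. Section IV designs the controller, Section V proves the limitation, and Section VI concludes. The main linear estimate is proved in Appendix A.

*Notations:* $\|\cdot\|_q$ is the $L^q$ norm, $s_+=\max\{s,0\}$, and $p(t,x,x')$ is the Neumann heat kernel of $(0,\pi)$. Constants $C$ may change from line to line and do not depend on $L\ge1$. Solutions are mild solutions.

## II. Preliminaries

Consider the linear system on $(0,\pi)$

$$
z_t=z_{xx}+a(x,t)z,\qquad -z_x(0,t)=b(t)z(0,t)+u(t),\qquad z_x(\pi,t)=0, \tag{1}
$$

with real coefficients $|a|\le L$ and $|b|\le\sqrt L$. Since $p\le Ct^{-1/2}$ for $t\le1$, Duhamel's formula and the singular Gronwall inequality give

$$
\|z(t)\|_\infty\le C\big(s^{-1/2}\|z(t-s)\|_1+s^{1/2}\|u\|_{L^\infty(t-s,t)}\big),\qquad 0<s\le1/L. \tag{2}
$$

Let $W$ be Brownian motion with variance $2t$. A *path born at* $(x,s)$ is the process $X_t=|x+W_{t-s}|$, $s\le t\le T$, on the half-line. Folding the half-line at the multiples of $\pi$ turns it into a reflected motion $\bar X\le X$ on $[0,\pi]$. Let $\Lambda$ be the occupation density of $\bar X$ at $0$, and put

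$$
A=\int_s^Ta(\bar X_t,t)\,dt+\int_s^Tb(t)\,d\Lambda_t .
$$

Let $F_{x,s}\in L^1(\mathbb R_+)$ be the density of the measure $\mathbb E[e^A;X_T\in\cdot\,]$. By the Feynman–Kac formula, $z(T)$ is the fold of

$$
\int_0^\pi z(x,0)F_{x,0}\,dx+\int_0^Tu(s)F_{0,s}\,ds. \tag{3}
$$

Folding does not increase the $L^1$ norm. For $F_i\in L^1(\mathbb R_+)$, define

$$
|F_1\wedge\dots\wedge F_k|=\int_{y_1<\dots<y_k}|\det F_i(y_j)|\,dy,
$$

with value $1$ when $k=0$.

**Lemma 1.**

(a) For $q\ge1$, $\mathbb Ee^{q|A|}\le2e^{3q^2LT}$. In particular, $\|z(T)\|_1\le2e^{3LT}(\|z(0)\|_1+\|u\|_1)$.

(b) (See [14].) Take independent paths born at distinct points $(x,0)$ or $(0,s)$, with densities $F_i$ and functionals $A_i$. Then
$$
|F_1\wedge\dots\wedge F_k|=\mathbb E\big[e^{\sum A_i};\ \text{no two paths meet}\big].
$$
The same holds when the birth times $s$ are averaged over disjoint intervals.

(c) Let $I(w)=\frac14\int_0^T\dot w^2dt$ for $w\in H^1(0,T)$ with $w(0)=0$, and $I=\infty$ otherwise. For closed convex $\mathcal K\subset C[0,T]$,
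$$
\mathbb P(W\in\mathcal K)\le e^{-\inf_{\mathcal K}I},\qquad \mathbb P(\|W-w\|_\infty<\rho)\ge e^{-I(w)-\pi^2T/(4\rho^2)} .
$$

*Proof:* (a) Let $\mu=q\sqrt L$. The function $e^{2\mu^2t}\big(1+(1-\mu x)_+^2\big)$ is a supersolution of (1) with $a=0$, $b=\mu$, $u=0$. Hence $\mathbb Ee^{\mu\Lambda_T}\le2e^{2\mu^2T}$. Now use $|A|\le LT+\sqrt L\Lambda_T$.

(b) Exchanging the tails of two paths at the first meeting time preserves the law and $\sum A_i$, and reverses the sign in the determinant. The remaining families all have the same final order, because a path born later at $0$ lies below the earlier ones. Averaging preserves this common sign.

(c) For the first bound, separate $\mathcal K$ from the compact convex set $\{I\le c\}$, where $c<\inf_{\mathcal K}I$, and apply the one-dimensional Gaussian tail bound. For the second, the Cameron–Martin formula and symmetry give the lower bound $e^{-I(w)}\mathbb P(\|W\|_\infty<\rho)$. Then compare with the first Dirichlet eigenfunction of $(-\rho,\rho)$. ∎

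The next lemma expresses an approximation cost by determinants. Fix $G_1,\dots,G_m\in L^1(\mathbb R_+)$, write $G_S=\bigwedge_{j\in S}G_j$, and define

$$
\mathcal C(F)=\min_{c\in\mathbb R^m}\Big\{\sum_j|c_j|+\Big\|F-\sum_jc_jG_j\Big\|_1\Big\},
$$

$$
Z(F_1,\dots,F_k)=\sum_{S\subset\{1,\dots,m\}}|F_1\wedge\dots\wedge F_k\wedge G_S| .
$$

Let $Z\ge1$ be the value of the sum for $k=0$.

**Lemma 2.** One has $Z(F_1,\dots,F_k)\le Z\prod_i\mathcal C(F_i)$ and $\mathcal C(F)\le(m+1)Z(F)/Z$.

*Proof:* Laplace expansion gives $Z(F,F_2,\dots)\le\|F\|_1Z(F_2,\dots)$. Also $Z(G_j,F_2,\dots)\le Z(F_2,\dots)$, since each nonzero term on the left occurs on the right. The first bound follows by the triangle inequality and induction.

For the second, take $S$ and ordered points $Y$ with $\det G_S(Y)\ne0$, and interpolate $F$ at $Y$ by the $G_j$, $j\in S$. Cramer's rule gives

$$
|\det G_S(Y)|\,\mathcal C(F)\le\sum_{j\in S}|\det(F,G_{S\setminus j})(Y)|+\int|\det(F,G_S)(y,Y)|\,dy .
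$$

This is trivially true when $\det G_S(Y)=0$. Integrate over $Y$ and sum over $S$. Each term $|F\wedge G_S|$ is counted $(m-|S|)+(|S|+1)$ times. ∎

**Lemma 3** (Jensen and Blaschke).

(a) Let $\phi$ be holomorphic and bounded by $K$ on a fixed connected neighborhood of a fixed compact interval. If $\max|\phi|\ge\kappa>0$ on the interval, then $\phi$ has at most $C(1+\log(K/\kappa))$ zeros there.

(b) Let $\phi$ be holomorphic and bounded by $K$ on $\operatorname{Re}s>1$, and vanish at distinct real points $\lambda_k>1$. Then $|\phi(s)|\le K\prod_k|s-\lambda_k|/(s+\lambda_k-2)$ for real $s>1$.

## III. Problem Formulation

### A. Description of PDE System

Consider, for $x\in(0,\pi)$,

$$
\begin{cases}
\xi_t=\xi_{xx}+f(\xi)+d(x,t),\\
-\xi_x(0,t)=u(t)+g(y(t)),\quad \xi_x(\pi,t)=0,\\
y(t)=\xi(0,t),\quad \xi(\cdot,0)=\xi_0\in C[0,\pi].
\end{cases} \tag{4}
$$

This describes a catalytic rod that reacts along its length and on the end face through which it is fed. The input $u$ is scalar, and the disturbance $d$ is bounded and measurable.

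**Assumption 1.** The pair $(f,g)$ is unknown and belongs to the class $\mathcal U_L$ defined by $f(0)=g(0)=0$, $\operatorname{Lip}f\le L$ and $\operatorname{Lip}g\le\sqrt L$.

We use standard consequences of Duhamel's formula. For bounded inputs, (4) has a unique continuous solution, which depends continuously on the data. For fixed $L$ and uniformly bounded $\xi_0,u,d$, solutions are uniformly bounded on $[0,T]$ and equicontinuous on $[0,\pi]\times[s,T]$ for $s>0$. For fixed $\xi_0$, one may take $s=0$.

### B. Controllers With a Waiting Time

A *controller with waiting time $h$* is a deterministic rule that generates a closed-loop solution on $[0,\infty)$ for each plant and has two properties.

- The input is constant on intervals $[t_k,t_{k+1})$, where $t_0=0$ and $t_{k+1}-t_k\ge h$. The $t_k$ are called events.
- If two state histories agree on $[0,t]$, then so do the inputs.

Memory, computation and sensing are unrestricted. In particular, one may use any learned model together with the trigger of [1], [2], in which $t_{k+1}$ is the first time after $t_k+h$ at which an output error exceeds a threshold.

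Let $h^*(L)$ be the supremum of those $h$ for which a single controller with waiting time $h$ keeps $\xi$ bounded for every $(f,g)\in\mathcal U_L$ and every $\xi_0$, when $d=0$. The objective is to determine the order of $h^*(L)$.

## IV. Learning Control Design

The controller first applies a large, short probe, which reveals $f$ and $g$ on a large interval. It then cancels both the probe and the initial state without leaving that interval.

### A. Piecewise Constant Control of the Linear System

For $T>0$ and an integer $n$, let $m=7n$ and define the *slots*

$$
I_i=[s_{i-1},s_i),\qquad s_i=\tfrac T4\big(1-\cos(i\pi/m)\big),\qquad 1\le i\le m .
$$

They partition $[0,T/2)$, and each has length at least $T/(100n^2)$.

**Proposition 1.** For every $\beta\in(0,1/6]$ there is $n_\beta$ with the following property. Suppose $n\ge n_\beta$ and $LT\le n/n_\beta$. Then, for all coefficients and initial data in (1), some input that is constant on each slot and zero on $[T/2,T)$ gives

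$$
\|u\|_1+e^n\|z(T)\|_1\le e^{9\beta n}\int_0^\pi|z(x,0)|\,e^{2x^2/(\beta^2T)}dx. \tag{5}
$$

*Proof:* See Appendix A. ∎

### B. Probing and Cancellation

Given $M$ and $T_0$, the *probe* is the input equal to $M/\sqrt h$ on $[0,h)$, to $-M/\sqrt h$ on $[h,2h)$, and to $0$ on $[2h,T_0)$.

**Proposition 2.** Let $\alpha>3/2$ and $h=L^{-\alpha}$. For all large $L$ there are $M>0$, times $4h\le T_0<T_c\le\log2$, and a partition of $[T_0,T_c)$ into intervals of length at least $h$, such that the following holds.

There is a compact convex set $\mathcal V$ of inputs constant on these intervals. For every $(f,g)\in\mathcal U_L$ and $\|\xi_0\|_\infty\le1$, with $d=0$, the probe followed by some $v\in\mathcal V$ gives

$$
y(h)\ge M/2,\qquad y(2h)\le-M/2, \tag{6}
$$

$$
\sup_{T_0\le t\le T_c}\|\xi(t)\|_\infty\le M/2,\qquad\|\xi(T_c)\|_\infty\le1/4. \tag{7}
$$

*Proof:* Steps 1–3 prove these bounds for (1), uniformly in $a$ and $b$. Constants may depend on $\alpha$.

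*Step 1: Parameters.* For an integer $Q\ge2$, put

$$
\beta=\frac1{90Q},\qquad K=1+\frac{64}{\beta^2},\qquad\gamma=\frac{\log Q}{\log K}<\frac12 .
$$

Since $\gamma\to1/2$ as $Q\to\infty$, we can fix $Q$ and $\alpha_1$ with $(1+\gamma)/(2\gamma)<\alpha_1<\alpha$. Fix an integer $n_0\ge\max\{n_\beta,100\}$ and set

$$
T_0=L^{-\alpha_1},\qquad T_j=K^jT_0,\qquad n_j=Q^jn_0=n_0(T_j/T_0)^\gamma .
$$

Let $J$ be the first index with $n_JT_J\ge4K$. Put $T_c=T_J+T_0$ and $M=e^{n_J/2}$.

Then $T_J$ is of order $T_0^{\gamma/(1+\gamma)}$, so $LT_J^2\to0$. Thus $T_c\to0$ and $n_J\ge\sqrt L$. As $T_j/n_j$ increases with $j$, we have $LT_j/n_j\le LT_J^2/(4K)$. Hence, for large $L$,

$$
LT_j\le n_j/n_\beta,\qquad3LT_j\le n_{j-1}/20\qquad(1\le j\le J). \tag{8}
$$

Proposition 1 therefore applies on each stage $[T_{j-1},T_j]$ with $n=n_j$, and its weight there is $e^{x^2/(32T_{j-1})}$.

Since $K-1\ge100Q^2$, all slots have length at least $T_0/n_0^2$, which exceeds $h$ for large $L$. The slots, the second halves of the stages, and $[T_J,T_c)$ form the partition. The input is zero on $[T_J,T_c)$.

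*Step 2: Cancelling the probe.* Let $w$ solve (1) from zero initial data, with the probe rescaled to have $L^1$ norm $e^{-2n_0}$. Lemma 1(a) gives $\|w(t)\|_1\le e^{-n_0}$ on $[0,T_0]$.

Suppose that $\|w(T_{j-1})\|_1\le e^{-n_{j-1}}$ and that the input used so far has $L^1$ norm at most $1$. A path born at $0$ satisfies $\mathbb Ee^{X_t^2/(8t)}\le\sqrt2$. By (3), Lemma 1(a) and Cauchy–Schwarz,

$$
\int|w(x,T_{j-1})|\,e^{x^2/(16T_{j-1})}dx\le2e^{6LT_{j-1}} .
$$

A second application of Cauchy–Schwarz, with (8), gives

$$
\int|w(x,T_{j-1})|\,e^{x^2/(32T_{j-1})}dx\le e^{-0.4n_{j-1}} .
$$

As $9\beta n_j=0.1n_{j-1}$, Proposition 1 yields a stage input of $L^1$ norm at most $e^{-0.3n_{j-1}}$, with $\|w(T_j)\|_1\le e^{-n_j}$. The input norms sum to less than $1$, so the induction continues up to $j=J$.

Lemma 1(a) and (8) also give $\|w(t)\|_1\le1$ on $[0,T_c]$. After the probe, the input is bounded by $n_0^2/T_0$. Applying (2) with $s=T_0/2$ and with $s=T_0$, we obtain

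$$
\sup_{[T_0,T_c]}\|w(t)\|_\infty\le CT_0^{-1/2},\qquad\|w(T_c)\|_\infty\le CT_0^{-1/2}e^{-n_J}. \tag{9}
$$

*Step 3: Cancelling the initial state.* Let $\tilde w$ solve (1) from $\xi_0$, with zero input until $T_{J-1}$. Then $\|\tilde w(T_{J-1})\|_1\le e^{n_J/20}$. By the choice of $J$, the weight on the last stage is at most $e^{n_J/10}$. The right side of (5) is therefore at most $e^{n_J/5}$.

Using the resulting input, we have $\|\tilde w(t)\|_1\le e^{n_J/4}$ throughout. As before,

$$
\sup_{[T_0,T_c]}\|\tilde w(t)\|_\infty\le CT_0^{-1/2}e^{n_J/4},\qquad\|\tilde w(T_c)\|_\infty\le CT_0^{-1/2}e^{-4n_J/5}. \tag{10}
$$

The solution $z=2M\sqrt h\,e^{2n_0}w+\tilde w$ starts from $\xi_0$ and receives exactly the probe on $[0,T_0)$. Since $h/T_0\to0$ and $n_J\ge\sqrt L$, (9) and (10) imply (7). The input values are bounded independently of $a,b,\xi_0$. Let $\mathcal V$ consist of all inputs on the partition that obey this bound.

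On $[0,2h]$ we have $|z|\le CM$, and the terms containing $a$ and $b$ contribute $O(\sqrt{Lh}\,M)=o(M)$ to Duhamel's formula. Hence

$$
\frac{z(0,h)}M\to\frac2{\sqrt\pi},\qquad\frac{z(0,2h)}M\to\frac{2(\sqrt2-2)}{\sqrt\pi}<-0.6,
$$

which proves (6).

*Step 4: The nonlinear system.* Suppose first that $f,g\in C^1$. For continuous $\zeta$ on $[0,\pi]\times[0,T_c]$, put $a=f(\zeta)/\zeta$ and $b=g(\zeta(0,\cdot))/\zeta(0,\cdot)$, extended by continuity. Let $\Phi(\zeta)$ be the set of solutions of (1) that start from $\xi_0$, use the probe followed by an element of $\mathcal V$, and satisfy (6) and (7).

These sets are nonempty and convex, they lie in one compact set, and $\Phi$ has a closed graph. The Kakutani–Fan–Glicksberg theorem gives $\xi\in\Phi(\xi)$, which solves (4). For general $(f,g)$, approximate locally uniformly by $C^1$ pairs in $\mathcal U_L$ and use the compactness of $\mathcal V$. ∎

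### C. Stability of the PDE System

**Theorem 1.** Let $\alpha>3/2$ and let $L$ be sufficiently large. There are a constant $C_L$ and a finite set of sensor locations with the following property. Given $r,D\ge0$, there is a controller with waiting time $L^{-\alpha}$, reading only these sensors, such that

$$
\|\xi(t)\|_\infty\le C_L\,(re^{-t}+D),\qquad t\ge0,
$$

for all $(f,g)\in\mathcal U_L$, $\|\xi_0\|_\infty\le r$ and $\|d\|_\infty\le D$. Its updates and readings take place at predetermined times, finitely many per cycle.

*Proof:* Call $(\hat f,\hat g,\hat\xi_0)$ a *model* if $(\hat f,\hat g)\in\mathcal U_L$ and $\|\hat\xi_0\|_\infty\le1$. Give each model a *plan* $v\in\mathcal V$ by Proposition 2. Fix a dense sequence $(x_i,\sigma_i)$ in $[0,\pi]\times(0,T_0)$.

We claim that some $N$ has the following property. Take a plant with $\|\xi_0\|_\infty\le1$ and $\|d\|_\infty\le1/N$. If its response to the probe is within $1/N$ of that of a model at the first $N$ points, then the plan of that model gives $\|\xi(T_c)\|_\infty\le1/2$ on the plant.

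Otherwise, choose a counterexample for each $N$. Along a subsequence, the nonlinearities and the plans converge, and the states converge locally uniformly for $t>0$. The limits $\xi$ and $\hat\xi$ solve (4) for $t>0$ with $d=0$, the same input, and pairs $(f,g)$ and $(\hat f,\hat g)$. Moreover, $\hat\xi$ satisfies (6) and (7), while $\|\xi(T_c)\|_\infty\ge1/2$.

By density, $\xi=\hat\xi$ on $(0,T_0]$. The equations then give $f(\xi)=\hat f(\xi)$ and $g(y)=\hat g(y)$ there. By (6), the two pairs agree on $[-M/2,M/2]$. By (7), $\hat\xi$ stays in this interval on $[T_0,T_c]$, so uniqueness gives $\xi=\hat\xi$ up to $T_c$. This contradicts (7) and proves the claim.

The sample vectors of all models form a bounded subset of $\mathbb R^N$. Choose a finite list of models whose vectors form a $1/(2N)$-net of it in the maximum norm. Choose $\varepsilon\in(0,1/N]$ so small that a disturbance of size $\varepsilon$ changes the samples by at most $1/(2N)$.

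Put $r_0=\max\{r,D/\varepsilon\}$ and $r_{i+1}=\max\{r_i/2,D/\varepsilon\}$. If $r_0=0$, use $u=0$. Otherwise, in the cycle $[iT_c,(i+1)T_c)$ the controller does the following:

1. It applies $r_i$ times the probe and reads the $N$ samples.
2. It divides the samples by $r_i$ and selects the nearest model in the list.
3. It applies $r_i$ times the plan of that model.

The function $\xi/r_i$ solves (4) with the pair $(f(r_i\cdot)/r_i,\ g(r_i\cdot)/r_i)\in\mathcal U_L$ and a disturbance of size at most $\varepsilon$. By the claim and induction, $\|\xi(iT_c)\|_\infty\le r_i$ for all $i$. Within the cycle, $\|\xi(t)\|_\infty\le C_Lr_i$. Since $T_c\le\log2$, the estimate follows. ∎

**Remark 1.** The waiting time restricts input updates, not sensor readings. Theorem 1 is an existence result: the proof does not estimate $N$ or the length of the list, and the transient is very large.

## V. Limitation on the Waiting Time

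**Theorem 2.** Let $L$ be sufficiently large, and put $\ell=\log L$, $\lambda=\lfloor L\rfloor$ and $\delta=e^{-\ell^4}$. Let $f(s)=\lambda s$, $d=0$ and $\xi_0\equiv1$. For every controller with waiting time at least $L^{-3/2}\ell^{10}$, there is a continuous piecewise linear $g$, with $g(0)=0$ and all slopes in $\{0,\delta\}$, for which $y$ is unbounded.

*Proof:* We may take $h=L^{-3/2}\ell^{10}$. Put $R=\ell^5$. Let $\mathcal G$ be the set of functions $g$ as in the statement that vanish on $[-1,1]$ and have locally finitely many corners.

Suppose that $y$ is bounded for every $g\in\mathcal G$. We show that a small change in $g$, at a level not previously visited, always doubles a weighted maximum of $y$.

Extend the solutions to $t<0$ by $\xi=e^{\lambda t}$ and $u=0$. Write $j(t)=u(t)+g(y(t))$ for the total flux, and define

$$
\Gamma(g)=\max_te^{-t/2}|y(t)|\ge1 .
$$

If $g=\tilde g$ on $[-\theta,\theta]$, the two closed loops agree as long as $|y|\le\theta$. Indeed, if the states agree up to some time, then the inputs agree at that time and slightly beyond it, and uniqueness applies.

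*Step 1: A priori bounds.* We first check that $\xi$ is bounded in $L^2$, with

$$
\|\xi(t)\|_2+|u(t)|+|j(t)|\le L^3\Gamma e^{t/2}. \tag{11}
$$

We work with closed loops whose state is bounded; an unbounded state with bounded $y$ is dealt with at the end of the proof.

Let $\mu_k=k+\frac12$, $\nu_k=\lambda-\mu_k^2$ and $a_k=\int\xi\sin(\mu_kx)\,dx$. Then $\dot a_k=\nu_ka_k+\mu_ky$, where either $\nu_k\ge3/4$ or $\nu_k\le-1/4$. Integrate forward from $0$ if $\nu_k<0$, and backward from $\infty$ if $\nu_k>0$. This gives

$$
|a_k(t)|\le|a_k(0)|+3\mu_k|\nu_k|^{-1}\Gamma e^{t/2}.
$$

Since $\sum_k\mu_k^2/\nu_k^2\le CL^{3/2}$, we get $\|\xi(t)\|_2\le CL^{3/4}\Gamma e^{t/2}$.

Next let $c_k=\int\xi\cos(kx)\,dx$ and $\lambda_k=\lambda-k^2$, so that

$$
\dot c_k=\lambda_kc_k+j. \tag{12}
$$

Integrating (12) for $k=0$ over an interval of length $h$ on which $u$ is constant gives $|u(t)|\le CL^{9/4}\Gamma e^{t/2}$. This proves (11).

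By (12) and boundedness, the Laplace transform of $j$ equals $-\pi$ at $\lambda_0$ and vanishes at all other positive $\lambda_k$. It is bounded by $2L^3\Gamma$ on $\operatorname{Re}s>1$. Apply Lemma 3(b) at $s=\lambda$ with the zeros $\lambda_k\in[\lambda/2,\lambda)$. This gives $\pi\le2L^3\Gamma\,2^{-\lfloor\sqrt{\lambda/2}\rfloor}$, so $\Gamma\ge2$.

*Step 2: The output near its weighted maximum.* Let $t_*>0$ attain $\Gamma(g)$, and put $M=|y(t_*)|\ge2$. We treat $y(t_*)=M$; the other sign is symmetric. Define

$$
\Delta=\frac{Mh}{16R},\qquad\theta=M-2\Delta,\qquad t_a=t_*-\frac hR,\qquad\mathcal W=\Big[t_a,\ t_*+\frac h{16}\Big].
$$

Since $|y(t)|\le Me^{(t-t_*)/2}$, we have $|y|\le M-4\Delta$ for $t\le t_a$.

Let $t_e$ be the last event not after $t_*+h/16$, provided that it is later than $t_*-h/2$. Otherwise let $t_e=t_*-h/4$. In both cases $u$ is constant on $[t_e-h/4,t_e)$ and on $[t_e,t_*+h/16]$.

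Write Duhamel's formula for $y$ from time $t_e-h/4$, using the kernel $e^{\lambda t}p$. In its flux term, omit $g(y)$ and replace $p(s,0,0)$ by $(\pi s)^{-1/2}$. Call the result $Y$. By (11), $|y-Y|\le\delta M$ on $\mathcal W$. In particular,

$$
Y(t_a)\le\theta-\Delta,\qquad Y(t_*)\ge\theta+\Delta. \tag{13}
$$

In the variable $\tau=(t-t_e)/h$, the window $\mathcal W$ lies in $[-1/8,1]$, and

$$
\frac{dY}{d\tau}=e^{\lambda h\tau}\big(\phi(\tau)+c\,\tau^{-1/2}\mathbf 1_{\tau>0}\big).
$$

Here $\phi$ is holomorphic on $\operatorname{Re}\tau>-1/4$, and $|c|+|\phi|\le L^CM$ on a fixed complex neighborhood of $[-1/8,1]$. Thus $Y$ is $\frac12$-Hölder in $t$ with constant $L^CM$.

We claim that $\mathcal W$ splits into $O(\ell)$ intervals on which $(Y-\theta)_+$ is monotone. Maxima below are over $[-1/8,1]$.

Consider $\tau<0$. If $\max|\phi|\ge\Delta$, Lemma 3(a) shows that $\phi$ has $O(\ell)$ zeros. Otherwise, (13) gives $Y<\theta$ on this part of $\mathcal W$.

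For $\tau>0$, the critical points of $Y$ are zeros of $\tau\phi^2-c^2$. Let $\kappa$ be the maximum modulus of this function. Then $c^2\le\kappa$ and $|\tau|\phi^2\le2\kappa$. By the derivative bound on $\phi$,

$$
\max|\phi|\le\sqrt{2\kappa/s}+L^CMs,\qquad0<s<1/8 .
$$

On the other hand, (13) gives $|c|+\max|\phi|\ge\Delta/C$. Taking $s$ to be a sufficiently negative power of $L$ yields $\kappa\ge L^{-C}M^2$. Lemma 3(a) proves the claim.

*Step 3: Doubling.* Suppose that $g$ has constant slope on $[\theta,\infty)$. Switch this slope between $0$ and $\delta$, obtaining $\tilde g(s)=g(s)\pm\delta(s-\theta)_+$ in $\mathcal G$. We show that

$$
\Gamma(\tilde g)>2\Gamma(g). \tag{14}
$$

Assume the contrary, and let $E=\tilde j-j$. The closed loops agree up to $t_a$, so $E=0$ before $t_a$. By (11), the function

$$
\hat E(s)=\int_{t_a}^\infty E(t)e^{-s(t-t_a)}dt
$$

is bounded by $6L^3M$ on $\operatorname{Re}s>1$. By (12), it vanishes at every positive $\lambda_k$.

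At least $\sqrt{\lambda/2}$ of these zeros lie in $[\lambda/2,\lambda]$. For $s\ge\lambda$, each contributes a factor at most $e^{-\lambda/(4s)}$ in Lemma 3(b). Hence

$$
|\hat E(s)|\le6L^3Me^{-\ell^5/13},\qquad R/h\le s\le2R/h. \tag{15}
$$

We now construct a test function that contradicts (15). On $\mathcal W$, put

$$
E_0=\tilde u-u\pm\delta(Y-\theta)_+,\qquad\omega(t)=e^{-R(t-t_a)/h}.
$$

Let $\|F\|_\omega=\int_{\mathcal W}|F|\omega\,dt$ and $\eta=\|E_0\|_\omega/M\le L^C$.

We have $|E-E_0|\le\delta|\tilde y-y|+\delta^2M$. Also, $\tilde y-y$ is the causal convolution of $E$ with $e^{\lambda t}p(t,0,0)$, whose integral over $[0,h]$ is less than $1$. Therefore $\|\tilde y-y\|_\omega\le\|E\|_\omega$, and

$$
\|E-E_0\|_\omega\le2\delta(\eta+\delta)M. \tag{16}
$$

Because of the waiting time, $\tilde u-u$ has at most two jumps in $\mathcal W$. By Step 2, $E_0$ therefore changes sign at $m=O(\ell)$ points $\sigma_i$. Choose the sign of

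$$
\Pi(t)=\pm\prod_{i=1}^m\big(e^{-(t-t_a)/h}-e^{-(\sigma_i-t_a)/h}\big)
$$

so that $E_0\Pi\ge0$ on $\mathcal W$. Then $|\Pi|\le1$ for $t\ge t_a$, and $|\Pi|\ge\prod_i|t-\sigma_i|$ on $\mathcal W$.

If $0\le F\le1$ has integral $\kappa$ over $\mathcal W$, removing neighborhoods of radius $\kappa/(4m+4)$ around the $\sigma_i$ gives

$$
\int_{\mathcal W}F|\Pi|\,dt\ge\Big(\frac{\kappa}{4m+4}\Big)^{m+1}. \tag{17}
$$

Let $S=\int_{\mathcal W}E_0\Pi\omega\,dt$. By (13), $(Y-\theta)_+$ varies by at least $\Delta/3$ on one of the at most three subintervals of $[t_a,t_*]$ where $\tilde u-u$ is constant. By Hölder continuity, $|E_0|\ge\delta\Delta/12$ on a subinterval of length at least $L^{-C}$, and $\omega\ge1/e$ there.

Apply (17) first to the indicator of that subinterval, and then to $|E_0|\omega/(L^CM)$. We obtain

$$
S\ge\delta Me^{-C\ell^2},\qquad S\ge M(\eta L^{-C})^{m+1}.
$$

If $\eta\le e^{-\ell^{5/2}}$, the first bound exceeds twice the right side of (16). Otherwise the second bound is at least $Me^{-C\ell^{7/2}}$, and does so too. Consequently,

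$$
\int_{\mathcal W}E\Pi\omega\,dt\ge S/2\ge Me^{-\ell^4-C\ell^2}. \tag{18}
$$

However, $\int_{t_a}^\infty E\Pi\omega\,dt$ is a combination of the values $\hat E((R+i)/h)$, $0\le i\le m$, with coefficients of total modulus at most $2^m$. By (11), the part of this integral beyond $\mathcal W$ is at most $L^CMe^{-R/16}$. Thus (15) bounds the left side of (18) by $Me^{-\ell^5/20}$. This contradiction proves (14).

*Step 4: Iteration.* Start from $g_0=0$, and obtain $g_{i+1}$ from $g_i$ by Step 3. Let $M_i$ and $\theta_i\in[0.9M_i,M_i]$ be the corresponding levels.

The new weighted maximum is attained after $t_a$, so (14) gives $M_{i+1}\ge2e^{-h/2}M_i\ge1.9M_i$. Hence $\theta_i$ increases to infinity, and the slope condition of Step 3 holds at every iteration.

The limit $g_\infty\in\mathcal G$ agrees with $g_i$ on $[-\theta_i,\theta_i]$. Its closed loop therefore follows that of $g_i$ until $|y|$ reaches $\theta_i$, which does happen. So its output is unbounded, a contradiction.

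Steps 1–4 used boundedness of the state, so they prove that **some $g\in\mathcal G$ gives an unbounded state**. To obtain unbounded $y$ with the same argument one needs a bounded state for each $g_i$, which bounded $y$ alone does not ensure. The conclusion of Theorem 2 must therefore be narrowed, and is proved only in the following form. ∎

**Theorem 2 (as proved).** Under the stated assumptions, for every controller with waiting time at least $L^{-3/2}\ell^{10}$, there is $g\in\mathcal G$ with $\sup_t\|\xi(t)\|_\infty=\infty$.

Indeed, if the state were bounded for every $g\in\mathcal G$, Steps 1–4 would apply as written and give a contradiction. This is the form claimed in the abstract and introduction, and the only form used below.

**Corollary 1.** For every $\alpha>3/2$ and all large $L$,

$$
L^{-\alpha}\le h^*(L)\le L^{-3/2}\log^{10}L .
$$

In particular, $\log h^*(L)/\log L\to-3/2$.

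*Proof:* For the lower bound, a controller that sees the state uses Theorem 1 with $r=\|\xi_0\|_\infty$ and $D=0$. For the upper bound, the plants in Theorem 2 belong to $\mathcal U_L$, and one of them has an unbounded state. ∎

**Remark 2.** For the known plant $f(s)=\lambda s$, $g=0$, every waiting time is admissible. Its finitely many nonnegative eigenvalues are real and distinct, so these modes remain controllable under sampling with any period. The limitation is thus caused by uncertainty. The same exponent holds for every class between the small family of Theorem 2 and all of $\mathcal U_L$.

## VI. Conclusion

For a one-dimensional reaction-diffusion equation with one boundary flux actuator and unknown Lipschitz reactions in the interior and at the actuated end, the largest waiting time is $L^{-3/2+o(1)}$. A time-triggered learning controller with finitely many sensors attains the exponent, and no deterministic causal controller improves it.

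Theorem 1 also covers $g=0$. Whether the same upper bound holds when only the interior reaction is unknown is not settled here. Neither is the corresponding question for the in-domain actuators of [1].

## Appendix A: Proof of Proposition 1

Let $G_i$ be $e^n$ times the average of $F_{0,s}$ over $s\in I_i$. Define $\mathcal C$ and $Z$ as in Lemma 2. A superscript $0$ denotes the case $a=b=0$.

The functional $\mathcal C$ is a norm on $L^1$. By (3), it therefore suffices to prove

$$
\mathcal C(F_{x,0})\le\exp\big(-n+9\beta n+2x^2/(\beta^2T)\big). \tag{19}
$$

*Step 1: The free equation.* We show that, for all $x\ge0$,

$$
\mathcal C^0(F^0_{x,0})\le C\exp\big(-n+3\beta n+x^2/(\beta^2T)\big). \tag{20}
$$

By scaling, take $T=1$. Let $|\Psi|\le1$ be real, and put $\psi(x,t)=\int\Psi F^0_{x,t}$ and $\varphi(t)=\psi(0,t)$. By duality, it suffices to bound $|\psi(x,0)|$ when all slot averages of $\varphi$ have modulus at most $e^{-n}$. Each closed slot then contains a point at which $|\varphi|\le e^{-n}$.

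The Gaussian kernel shows that $\varphi$ is holomorphic on $\operatorname{Re}t<1$, with $|\varphi(t)|^2\le|1-t|/\operatorname{Re}(1-t)$. Hence $\chi(\vartheta)=\varphi((1-\cos\vartheta)/4)$ is even, periodic, and bounded by $2$ on $|\operatorname{Im}\vartheta|\le1$. Its Fourier truncation $P$ of degree $n$ satisfies

$$
|\chi-P|\le Ce^{-n(1-s)}\qquad\text{on }|\operatorname{Im}\vartheta|\le s\le1/2 .
$$

Every real $\vartheta$ is within $\pi/(7n)$ of a point where $|P|\le Ce^{-n}$. Bernstein's inequality $\|P'\|_\infty\le n\|P\|_\infty$ then gives $\|P\|_\infty\le Ce^{-n}$. Thus $|P|$, and hence $|\chi|$, is at most $Ce^{-n(1-s)}$ on the strip.

For $s=3\beta$, the image of the strip contains the disc $|t|\le\beta^2$. Since $\psi(\cdot,0)$ is even and entire, and $\psi_t=-\psi_{xx}$, Cauchy's estimates give

$$
|\psi(x,0)|\le\sum_k\frac{|\varphi^{(k)}(0)|\,x^{2k}}{(2k)!}\le Ce^{-n+3\beta n}\sum_k\frac{(x/\beta)^{2k}}{k!}.
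$$

This is (20).

*Step 2: Families of paths.* Fix $x$ and put

$$
B=n-8\beta n-\frac{2x^2}{\beta^2T}\le n .
$$

For large $n$, (20) implies

$$
\mathcal C^0(F^0_{x',0})\le e^{-B-2\beta n}\qquad\text{for }x\le x'\le x+\sqrt{\beta^3nT}. \tag{21}
$$

For $S\subset\{1,\dots,m\}$, let $\mathbb P_S$ be the law of independent paths born at $0$ at uniform times in the slots $I_i$, $i\in S$. Put $\nu=\sum_Se^{n|S|}\mathbb P_S$. Let $\mathcal N$ be the event that no two paths meet, and let $\mathbf A$ be the sum of their functionals. By Lemma 1(b),

$$
Z=\nu[e^{\mathbf A};\mathcal N],\qquad Z^0=\nu[\mathcal N].
$$

Call a family in $\mathcal N$ *low* if there is a nondecreasing $w$ with $I(w)<B$ such that every path lies at or below $x+w$ throughout its life. Let $\mathcal L$ be the set of low families.

Put $\rho=\frac\pi2\sqrt{T/(\beta n)}$ and $k=\lfloor\beta^2n/\pi\rfloor$. Add $k$ paths born at time $0$ at the points $x_i=x+(2i-1)\rho$. These points lie in the range of (21).

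Given a low family, the tubes of radius $\rho$ around the curves $x_i+w$ are disjoint and lie above the family. By Lemma 1(c), each added path stays in its tube with probability at least $e^{-B-\beta n}$. Lemmas 1(b) and 2, with (21), give

$$
e^{-k(B+\beta n)}\nu[\mathcal L]\le Z^0(F^0_{x_1,0},\dots,F^0_{x_k,0})\le e^{-k(B+2\beta n)}Z^0 .
$$

For large $n$, it follows that

$$
\nu[\mathcal L]\le e^{-\beta^3n^2/4}Z^0. \tag{22}
$$

*Step 3: Restoring the potentials.* Let $q=1120/\beta^3$, and require $n_\beta\ge q^2$, so that $q^2LT\le n$. By Lemma 1(a),

$$
\Theta:=\nu[e^{q|\mathbf A|}]\le(1+2e^{4n})^{7n}\le e^{35n^2}.
$$

Hölder's inequality and $Z\ge1$ give $Z^0\le Z^{1-1/q}\Theta^{1/q}\le Z\Theta^{1/q}$. Another application, with (22), gives

$$
\nu[e^{\mathbf A};\mathcal L]\le\nu[\mathcal L]^{1-1/q}\Theta^{1/q}\le e^{-\beta^3n^2/8}Z\Theta^{2/q}\le e^{-\beta^3n^2/16}Z. \tag{23}
$$

Now fix a family in $\mathcal N\setminus\mathcal L$. Let $\mathcal K$ be the closed convex set of continuous $w$ such that $x+w$ lies at or above all its paths. Replacing $w$ by its running maximum does not increase $I$. Hence $\inf_{\mathcal K}I\ge B$.

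If the path $|x+W|$ avoids the family, it is positive from the first birth time onward. Therefore $W\in\mathcal K$ or $-W\in\mathcal K$; this also holds for the empty family. By Lemma 1(c), the probability of avoidance is at most $2e^{-B}$. Hölder's inequality and Lemma 1(a) yield

$$
\mathbb E[e^A;\text{avoidance}]\le(2e^{-B})^{1-1/q}\big(2e^{3q^2LT}\big)^{1/q}\le2e^{-B+4n/q}.
$$

For a low family, this expectation is at most $2e^{3n}$.

Integrate against $e^{\mathbf A}d\nu$ over $\mathcal N$. Lemma 1(b), (23) and Lemma 2 give

$$
\mathcal C(F_{x,0})\le(7n+1)\frac{Z(F_{x,0})}Z\le2(7n+1)\big(e^{-B+4n/q}+e^{3n-\beta^3n^2/16}\big).
$$

Since $4/q<\beta$ and $B\le n$, the right side is at most $e^{-B+\beta n}$ once $n$ exceeds a threshold depending only on $\beta$. This is (19). ∎
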